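# The Exact Trade-Off Between Diagonal Fisher Information Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal entry of the Fisher information matrix can be estimated from squared gradients or from second derivatives of the log-likelihood. At a single parameter value, both estimators can be exact. We show that they cannot both stay accurate as the weight moves. Averaged along a weight, their relative variances satisfy $|\bar v_1-2|\le3\sqrt{\bar v_1\bar v_2}$. Sigmoid networks fill this region densely, and equality characterizes Amari's $\alpha$-geodesics. The same curve is the threshold for uniform accuracy. At distance $\varepsilon$ below it, the longest accurate segment has Fisher–Rao length $\Theta(\varepsilon^{-1/2})$. At distance $\varepsilon$ above it, arbitrarily long segments exist, and the least number of classes that allows them is $\Theta(\log^2(1/\varepsilon))$. Finally, the gradient estimator is at least as accurate on average for any weight that cannot move a log-probability by more than $\pi/\sqrt2$, and this constant is optimal.

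## 1 Settings

The diagonal of the Fisher information matrix (FIM) records how fast the predictions of a neural network (NN) move when one weight changes. It is usually estimated by sampling. Following Soen and Sun (2024), we consider NNs with exponential family outputs,

$$p(\boldsymbol y\mid \boldsymbol x;\boldsymbol\theta)=\pi(\boldsymbol y)\exp\big(\boldsymbol t^\top(\boldsymbol y)\boldsymbol h_{\boldsymbol\theta}(\boldsymbol x)-F(\boldsymbol h_{\boldsymbol\theta}(\boldsymbol x))\big).\tag{1}$$

The inputs follow a finitely supported distribution $q(\boldsymbol x)$. A point mass gives the conditional FIM, and a data set gives the joint FIM. Expectations are over $q(\boldsymbol x)p(\boldsymbol y\mid\boldsymbol x;\boldsymbol\theta)$.

We vary one weight $\theta=\theta_i$ and freeze the others. We assume that $\boldsymbol h$ is $\mathscr C^2$ in $\theta$, with values in the interior of the domain of $F$. Put

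$$s=\partial_\theta\log p,\qquad H=-\partial_\theta^2\log p,\qquad \mathcal I=\mathbb E[s^2]=\mathbb E[H].$$

The gradient estimator $\hat{\mathcal I}_1$ and the Hessian estimator $\hat{\mathcal I}_2$ average $N$ independent copies of $s^2$ and of $H$. Their variances scale as $1/N$, so we take $N=1$ and write

$$\mathcal V_1=\operatorname{Var}(s^2),\qquad \mathcal V_2=\operatorname{Var}(H),\qquad \mathcal V_{12}=\operatorname{Cov}(s^2,H).$$

The *relative variances* are $v_j=\mathcal V_j/\mathcal I^2$.

Soen and Sun (2024) bound $\mathcal V_1$ and $\mathcal V_2$ separately and describe the choice of estimator as a trade-off. At a single parameter value, however, neither variance restricts the other. For a fixed input, $\mathcal V_1$ depends on $(\boldsymbol h,\partial_\theta\boldsymbol h)$ and $\mathcal V_2$ on $(\boldsymbol h,\partial^2_\theta\boldsymbol h)$, and every non-negative pair $(v_1,v_2)$ occurs. Logistic regression at probability $1/2$ gives $(0,0)$.

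An estimator is used at many parameter values, and the two derivatives of $\boldsymbol h$ cannot be chosen independently along a weight. We therefore ask: *along a weight, must the accuracy of one estimator be paid for by the other, and at what rate?* Section 3 answers this for average accuracy and Section 4 for uniform accuracy. Section 5 gives sharp rules for choosing an estimator. Proofs are in the supplementary material.

## 2 Related Work

Guo (2015) compares the two estimators for a scalar parameter using Taylor approximations. Delattre and Kuhn (2019, Remark 2.2) show by examples that neither is always better. For NNs, Soen and Sun (2021) compute both variances and that of a convex combination. Soen and Sun (2024) bound the diagonal variances by spectral quantities. They show that $\hat{\mathcal I}_2$ is exact in the last layer for a fixed input, and observe that $\hat{\mathcal I}_1$ is better in the hidden layers of a sigmoid network. Sun (2025) notes that $v_1$ is unbounded and proposes a Hutchinson estimator instead. These variance results all concern one parameter value at a time. We know of no earlier description of which pairs of variances are possible along a weight.

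The closest mathematical precedents concern location families, whose variances do not depend on $\theta$. There, integration by parts relates $\mathbb E[s^4]$ to second derivatives of the density (McKean, 1966; Bobkov, 2024). Our Lemma 3.1 is the counterpart for general models, and its differential form is an identity of the type due to Bartlett (1953). Our contribution is the exact region, its extremal curves, and the sharp thresholds of Sections 4 and 5.

Several other tools are classical. Theorem 4.1 combines the statistical curvature of Efron (1975) with the Riccati comparison behind the theorem of Myers (1941). The rate in Theorem 4.3 is analogous to that of Newman (1964) in rational approximation, and its upper bound uses the trapezoidal rule for analytic functions (Trefethen and Weideman, 2014). The unweighted case of Lemma B.1 is a Landau–Kolmogorov inequality of the kind treated by Arestov (1972), and we claim no novelty for it.

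## 3 Variance Along a Weight

We call the family obtained as $\theta$ ranges over $\mathbb R$ a *sweep*. It is *regular* if $\int\mathcal I^2\,d\theta$ is positive and finite, and both $\int\mathcal V_j\,d\theta$ are finite. Every weight of a softmax classifier with sigmoid or tanh layers has a regular sweep, unless $\mathcal I\equiv0$ (Appendix A). The *average relative variances* are

$$\bar v_j=\frac{\int_{\mathbb R}\mathcal V_j\,d\theta}{\int_{\mathbb R}\mathcal I^2\,d\theta},\qquad j\in\{1,2,12\}.$$

For $j=1,2$, this is the expected squared relative $L^2$ error in estimating the function $\theta\mapsto\mathcal I$.

**Lemma 3.1.** *At every $\theta$, we have $\partial_\theta\mathbb E[s^3]=\mathcal V_1-3\mathcal V_{12}-2\mathcal I^2$. For a regular sweep,*

$$\bar v_1-3\bar v_{12}=2.\tag{2}$$

By Cauchy–Schwarz, Eq. (2) constrains the two variances. The next theorem shows that this is the only general constraint. A *sigmoid network* will mean a multilayer perceptron with two sigmoid hidden layers, evaluated at one input, with $\theta$ a first-layer bias.

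**Theorem 3.2.** *(i) Every regular sweep satisfies*

$$|\bar v_1-2|\le3\sqrt{\bar v_1\bar v_2}.\tag{3}$$

*(ii) The boundary of this region consists of the points*

$$(\bar v_1,\bar v_2)=\left(\frac{4}{3\alpha-1},\ \frac{(\alpha-1)^2}{3\alpha-1}\right),\qquad\alpha>\frac13.\tag{4}$$

*A regular sweep attains the point with index $\alpha$ if and only if $H+\frac{\alpha-1}{2}s^2$ is non-random at every $\theta$.*

*(iii) The pairs $(\bar v_1,\bar v_2)$ of two-class sigmoid networks are dense in the region (3).*

The condition in (ii) is the equation of an affinely parameterized $\alpha$-geodesic in the space of probability distributions (Amari, 2016). The arc $\alpha\ge1$, on which $\bar v_1+3\sqrt{\bar v_1\bar v_2}=2$, is the Pareto frontier. In particular,

$$\max(\bar v_1,\bar v_2)\ge\tfrac12,$$

and making $\bar v_1$ small forces $\bar v_2\ge(4/9-o(1))/\bar v_1$. Table 1 lists some frontier points.

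| $\alpha$ | Binary classifier with logit $h$ | $\bar v_1$ | $\bar v_2$ |
|---|---|---|---|
| 1 | $h=\theta$ | $2$ | $0$ |
| 2 | $2\sinh(h/2)=\theta$ | $4/5$ | $1/5$ |
| 3 | $h+\sinh h=2\theta$ | $1/2$ | $1/2$ |

*Table 1: Frontier models, obtained by solving $h'=\cosh^{1-\alpha}(h/2)$.*

Eq. (2) also determines the best constant mixture of the two estimators from their variances alone.

**Corollary 3.3.** *For a regular sweep, the average relative variance of $\lambda\hat{\mathcal I}_1+(1-\lambda)\hat{\mathcal I}_2$, over $\lambda\in\mathbb R$, has minimizer and minimum*

$$\lambda_\star=\frac{3\bar v_2-\bar v_1+2}{3\bar v_2+\bar v_1+4},\qquad \bar v_\star=\frac{9\bar v_1\bar v_2-(\bar v_1-2)^2}{3(3\bar v_2+\bar v_1+4)}.$$

**Remark 3.4.** Before normalization, Eq. (2) is linear in the integrals. So Eq. (3) persists when the integrals are summed over the weights of a layer.

**Remark 3.5.** For a location family with a smooth positive density and finite $\mathcal V_1,\mathcal V_2$, integration by parts gives Eqs. (2) and (3) without averaging. Hence

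$$\mathbb E\big[(\partial^2_\theta p/p)^2\big]=\tfrac13(v_1+3v_2+4)\,\mathcal I^2\ge\tfrac49\big(v_1+v_1^{-1}+2\big)\mathcal I^2\ge\tfrac{16}{9}\mathcal I^2,$$

with equality for the density proportional to $\operatorname{sech}^3$. Bobkov (2024, Theorem 1.3) obtains the constant $1/3$, for a wider class of densities.

## 4 Uniform Accuracy

We now turn to finite ranges of the weight, with no integrability assumption. A compact interval $J$ is an *$(A,B)$-accurate segment* if $\mathcal I>0$, $v_1\le A$ and $v_2\le B$ throughout $J$. Its Fisher–Rao length $\operatorname{Len}(J)=\int_J\sqrt{\mathcal I}\,d\theta$ measures how far the predictions travel.

**Theorem 4.1.** *If $\delta=2-A-3\sqrt{AB}>0$, then every $(A,B)$-accurate segment satisfies*

$$\operatorname{Len}(J)\le\sqrt{\frac{8}{3\delta}}\,\arctan\sqrt{\frac{3A}{2\delta}}.$$

For example, both relative variances can stay below $1/4$ only over a length less than $0.9$. This holds for every architecture and every output family in Eq. (1). The reason is that accuracy forces the skewness of the score to decrease steadily, while also keeping it bounded.

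The next two theorems describe both sides of the frontier. Fix $A,B>0$ with $A+3\sqrt{AB}=2$. Constants may depend on $A$, and $\varepsilon>0$ is sufficiently small.

**Theorem 4.2.** *Every $((1-\varepsilon)A,(1-\varepsilon)B)$-accurate segment has length at most $\pi/\sqrt{3\varepsilon}$. Some sigmoid classifier has such a segment of length $\Omega(\varepsilon^{-1/2})$.*

**Theorem 4.3.** *There are $\kappa_1,\kappa_2>0$ for which $((1+\varepsilon)A,(1+\varepsilon)B)$-accurate segments behave as follows.*

*(i) If $C\ge\kappa_2\log^2(1/\varepsilon)$, then sigmoid classifiers with $C$ classes have such segments of arbitrarily large length.*

*(ii) If $C\le\kappa_1\log^2(1/\varepsilon)$, then every such segment of a $C$-class classifier has length less than $1/\varepsilon$, for any architecture and any $q$.*

Average and uniform accuracy thus have the same frontier. Two classes suffice to approach it on average, whereas approaching it uniformly takes $\Theta(\log^2(1/\varepsilon))$ classes.

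The lower bound comes from rigidity. Near the frontier, every non-negligible class probability must follow a translate of one fixed profile, a power of $\operatorname{sech}$, over a window of length proportional to $\log(1/\varepsilon)$. These translates can sum to one only if their centers are spaced $O(1/\log(1/\varepsilon))$ apart.

## 5 Case Studies

We next ask which estimator to choose. The rules below use only how much a weight can change the output. They require no second derivatives.

**Regression: Gaussian Distribution.** For a fixed input and a scalar output with unit noise variance, $\mathcal I=h'^2$, $\mathcal V_1=2h'^4$ and $\mathcal V_2=h''^2$. Thus $\bar v_1=2$.

**Proposition 5.1.** *If a regular sweep has $\sup h-\inf h\le D$, then $\bar v_2\ge4\pi^2/(9D^2)$. The constant is optimal for every $D$, even among sigmoid networks. In particular, $\bar v_1\le\bar v_2$ is guaranteed exactly when $D\le\sqrt2\,\pi/3$.*

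**Classification: Categorical Distribution.** Define the *swing* of a weight as

$$\max_{\boldsymbol x,y}\Big(\sup_\theta\log p(y\mid\boldsymbol x;\theta)-\inf_\theta\log p(y\mid\boldsymbol x;\theta)\Big).$$

**Theorem 5.2.** *For any number of classes and any $q$, a regular sweep with swing at most $D$ satisfies*

$$1+\bar v_2\ge\frac19\left(1+\frac{4\pi^2}{D^2}\right)(1+\bar v_1).\tag{5}$$

*The constant is optimal for every $D$, even among two-class sigmoid networks. In particular, $\bar v_1\le\bar v_2$ is guaranteed exactly when $D\le\pi/\sqrt2$. Moreover,*

$$1+\bar v_\star\ge\frac{\pi^2}{\pi^2+D^2}\,(1+\bar v_1).$$

So the more expensive estimator can win on average only if the weight can change some class probability by a factor above $e^{\pi/\sqrt2}\approx9.2$. For small $D$ it loses by a factor of order at least $D^{-2}$. Mixing it with $\hat{\mathcal I}_1$ then barely reduces the second moment.

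**Remark 5.3.** Suppose $\theta$ feeds a sigmoid neuron with output $u\in(0,1)$ and outgoing weights $\boldsymbol w$. Since $\partial_u\log p_a=\sum_bp_b\,\partial_u(h_a-h_b)$, the swing in the last hidden layer is at most $\max_aw_a-\min_aw_a$. If $d$ further sigmoid layers follow, with outgoing matrices $\boldsymbol W_1,\dots,\boldsymbol W_d$, it is at most

$$\sqrt2\,4^{-d}\,\|\boldsymbol w\|_2\prod_k\|\boldsymbol W_k\|_2.$$

A non-degenerate last-layer weight has infinite swing. This agrees with the contrast between layers seen by Soen and Sun (2024), although their experiment evaluates individual parameter values.

## 6 Relationship with Hutchinson's Estimator

With Gaussian probes, the estimator of Sun (2025) has relative variance exactly $2$, and Rademacher probes do at least as well. In contrast, $v_1$ is unbounded.

Eq. (2) compares $\hat{\mathcal I}_1$ with Gaussian probing exactly. For a last-layer weight of a classifier at a fixed input, $\mathcal V_2=0$. Hence $\bar v_1=2$, whatever the number of classes and the other logits, and the two methods tie on average.

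For a general regular sweep, $\hat{\mathcal I}_1$ beats Gaussian probing if and only if its integrated covariance with $\hat{\mathcal I}_2$ is negative. Eq. (3) also gives $\sqrt{\bar v_1}\le\sqrt2+3\sqrt{\bar v_2}$. Label sampling can therefore be much worse than probing on average only when the Hessian estimator is inaccurate too.

## 7 Conclusion

Along a weight, the two diagonal FIM estimators obey an exact trade-off with frontier $v_1+3\sqrt{v_1v_2}=2$. We identified the models that attain it on average, found the rates on both sides of it, and gave sharp conditions for preferring the gradient estimator. The averaged results do not rank the estimators at one trained parameter value, and our smoothness assumption excludes ReLU. The leading constants in Theorems 4.2 and 4.3, and the frontier for blocks of the FIM, remain open.

# Supplementary Material

Appendices A and B contain additional results. Appendices C–H contain the proofs, in the order of the main text.

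Throughout, $\phi$ is the sigmoid. The function $\chi:\mathbb R\to[0,1]$ is smooth, is positive exactly on $(-1,1)$, and has $\chi(0)=1$.

## A Sigmoid Networks

**Regularity.** Fix an input. For a hidden weight, $\boldsymbol h=G(\phi(a\theta+b))$ with $G$ smooth on $[0,1]$, and similarly for tanh. So $\boldsymbol h'$ and $\boldsymbol h''$ vanish or decay exponentially.

For a last-layer weight feeding class $k$ from an activation $a$, we have $s=a(\mathbf 1_{y=k}-p_k)$ and $H=a^2p_k(1-p_k)$. Here $p_k(1-p_k)$ decays exponentially if $a\ne0$. In both cases $\mathbb E[s^4]$ and $\mathbb E[H^2]$ are integrable.

**Realization.** Sigmoid networks realize $\boldsymbol h=G(\phi(\theta))$ for every sigmoid network $G$ with one hidden layer. Such $G$ are dense in $\mathscr C^2$ on compact intervals (Pinkus, 1999, Theorem 4.1).

**Lemma A.1.** *(a) On a compact interval, every $\mathscr C^2$ curve $\boldsymbol h$ is a $\mathscr C^2$ limit of sigmoid networks.*

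*(b) Let $h\in\mathscr C^2(\mathbb R)$ have $h'\in L^1\cap L^\infty$ and $h''\in L^2$. There are sigmoid networks $h_n$ with*

$$\|h_n-h\|_\infty+\|h_n'-h'\|_4+\|h_n''-h''\|_2\to0.$$

*Proof.* For (a), approximate $\boldsymbol h\circ\phi^{-1}$.

For (b), keep $h(0)$ and replace $h'$ by $\chi(\theta/n)h'$. These functions converge to $h$ in the stated sense by dominated convergence. We may therefore assume that $h'$ has compact support. Then $h\circ\phi^{-1}$ is constant near $0$ and near $1$, so it lies in $\mathscr C^2[0,1]$. Approximate it there and use the exponential decay of $\phi'$ and $\phi''$. ∎

For a binary classifier with logit $h$, we have $s=h'(y-\phi(h))$ and $\phi'(h)=\frac14\operatorname{sech}^2(h/2)$. Therefore

$$\mathcal I=\phi'(h)h'^2,\qquad\mathcal V_1=\phi'(h)\tanh^2(h/2)\,h'^4,\qquad\mathcal V_2=\phi'(h)h''^2.\tag{6}$$

The integrals of $\mathcal I^2$, $\mathcal V_1$ and $\mathcal V_2$ are continuous under the convergence in (b). The same holds for Gaussian regression.

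## B A Weighted Interpolation Inequality

**Lemma B.1.** *Let $\beta\in\{0,1\}$, and let $f\in\mathscr C^2(\mathbb R)$ have $\sup f-\inf f\le D$. Then*

$$\int e^{\beta f}f''^2\,d\theta\ge\frac19\Big(\beta^2+\frac{4\pi^2}{D^2}\Big)\int e^{\beta f}f'^4\,d\theta.$$

*Equality holds for some non-constant $f$ whose derivative has compact support.*

*Proof.* Let $f_0$ be the midpoint of the range of $f$, and let $0<\omega<\pi/D$. The function

$$g(u)=-\tfrac29\beta-\tfrac49\omega\tan(\omega(u-f_0))$$

is bounded on that range and satisfies $g'+\beta g+\frac94g^2=-\frac19(\beta^2+4\omega^2)$. Hence

$$e^{\beta f}\Big(f''^2-\frac{\beta^2+4\omega^2}{9}f'^4\Big)=e^{\beta f}\Big(f''-\frac32g(f)f'^2\Big)^2+\big(e^{\beta f}g(f)f'^3\big)'.$$

Since $f$ is bounded, $f'\to0$ along sequences tending to $+\infty$ and $-\infty$. Integrate between them, and then let $\omega\uparrow\pi/D$.

For equality, put $w(u)=e^{-\beta u/2}\sin(\pi u/D)$. Since $\int_0^Dw^{-2/3}\,du<\infty$, an increasing solution of $f'=w(f)^{2/3}$ runs from $0$ to $D$ in finite time. Both $f'$ and $f''=\frac23w(f)^{1/3}w'(f)$ vanish at the ends, so its extension by constants is $\mathscr C^2$. Substituting $u=f(\theta)$ gives

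$$\int e^{\beta f}f'^4\,d\theta=\int_0^De^{\beta u}w^2\,du=\frac D2,$$

$$\int e^{\beta f}f''^2\,d\theta=\frac49\int_0^De^{\beta u}w'^2\,du=\frac49\Big(\frac{\beta^2}4+\frac{\pi^2}{D^2}\Big)\frac D2.\qquad∎$$

## C Proof of Lemma 3.1

In the interior of the natural parameter space we may differentiate under the expectation. Since $\partial_\theta p=sp$ and $\partial_\theta s=-H$,

$$\partial_\theta\mathbb E[s^3]=\mathbb E[s^4]-3\mathbb E[s^2H]=(\mathcal V_1+\mathcal I^2)-3(\mathcal V_{12}+\mathcal I^2).$$

For a regular sweep the right side is integrable, because $2|\mathcal V_{12}|\le\mathcal V_1+\mathcal V_2$. Also,

$$|\mathbb E[s^3]|=|\mathbb E[s(s^2-\mathcal I)]|\le\sqrt{\mathcal I\,\mathcal V_1}.$$

The integrable function $\mathcal I^2+\mathcal V_1$ tends to zero along sequences tending to $\pm\infty$, and so does $\mathbb E[s^3]$. Integrating between these sequences gives Eq. (2). ∎

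## D Proof of Theorem 3.2 and Corollary 3.3

**Parts (i) and (ii).** By Eq. (2), for all real $c$,

$$0\le\frac{\int\operatorname{Var}(H+cs^2)\,d\theta}{\int\mathcal I^2\,d\theta}=\bar v_1c^2+\frac23(\bar v_1-2)c+\bar v_2.$$

This forces $\bar v_1>0$ and a non-positive discriminant, which is Eq. (3).

The quadratic vanishes at $c$ exactly when $c$ is a double root. This means $\bar v_1=2/(1+3c)$ and $\bar v_2=c^2\bar v_1$, which is Eq. (4) with $c=(\alpha-1)/2$. By continuity of the integrand, it also vanishes exactly when $\operatorname{Var}(H+cs^2)=0$ for all $\theta$.

**Part (iii), boundary.** Fix $\alpha>1/3$ and put $k=3\alpha-1$. Let $\omega_n(u)=\chi(u/n)\cosh^{1-\alpha}(u/2)$. The solution of $h'=\omega_n(h)$ with $h(0)=0$ maps $\mathbb R$ increasingly onto $(-n,n)$. Since $h''=\omega_n'(h)h'$, it meets the hypotheses of Lemma A.1(b).

Substitute $u=h(\theta)$ in the integrals of Eq. (6). The integrands below are bounded by a constant times $\operatorname{sech}^k(u/2)$. So, as $n\to\infty$,

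$$\begin{aligned}
\int\mathcal I^2\,d\theta&=\int\phi'^2\omega_n^3\,du&&\to\frac1{16}\int\operatorname{sech}^{k+2}(u/2)\,du,\\
\int\mathcal V_1\,d\theta&=\int\phi'\tanh^2(u/2)\,\omega_n^3\,du&&\to\frac Z4,\\
\int\mathcal V_2\,d\theta&=\int\phi'\,\omega_n\,\omega_n'^2\,du&&\to\frac{(\alpha-1)^2Z}{16},
\end{aligned}$$

where $Z=\int\operatorname{sech}^k(u/2)\tanh^2(u/2)\,du$. Integrating

$$(\operatorname{sech}^k\tanh)'=\operatorname{sech}^{k+2}-k\operatorname{sech}^k\tanh^2$$

shows that the first limit is $kZ/16$. The ratios therefore tend to Eq. (4).

For $\alpha\ge1$, the equation without the cutoff has a global solution mapping onto $\mathbb R$. The same computation then gives Table 1.

**Part (iii), interior.** Take any of the cut-off solutions $h$ and add $a\,m^{-2}\chi(\theta)\sin(m\theta)$. As $m\to\infty$, the first two integrals return to their original values. The third increases in the limit by $\frac{a^2}{2}\int\phi'(h)\chi^2\,d\theta$, which can be any non-negative number. Every point of the region lies on or vertically above its boundary, so Lemma A.1(b) proves density.

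**Corollary 3.3.** The minimizer is $(\bar v_2-\bar v_{12})/d$ and the minimum is $(\bar v_1\bar v_2-\bar v_{12}^2)/d$, where $d=\bar v_1+\bar v_2-2\bar v_{12}$. Substitute $\bar v_{12}=(\bar v_1-2)/3$, which gives $d=(3\bar v_2+\bar v_1+4)/3>0$. ∎

## E Proof of Theorem 4.1

Dots denote derivatives in the arc length $\ell=\int\sqrt{\mathcal I}\,d\theta$. Put

$$z=s/\sqrt{\mathcal I},\qquad\tau=\mathbb E[z^3],\qquad Q=z^2-1-\tau z.$$

Then $\dot p=zp$, and $1,z$ are orthonormal. The variable $Q$ is orthogonal to both, and $\mathbb E[Q^2]=v_1-\tau^2$. In particular, $\tau^2\le v_1$.

Let $R$ be the component of $H/\mathcal I$ orthogonal to $1$ and $z$. Then $\mathbb E[R^2]$ is the square of Efron's curvature, and $\mathbb E[R^2]\le v_2$.

The derivative $\dot z$ equals $-H/\mathcal I$ plus a multiple of $z$. Differentiating $\mathbb E[z]=0$ and $\mathbb E[z^2]=1$ gives $\mathbb E[\dot z]=-1$ and $\mathbb E[z\dot z]=-\tau/2$. Thus

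$$\dot z=-1-\tfrac12\tau z-R,\tag{7}$$

$$\dot\tau=\mathbb E[z^4]+3\mathbb E[z^2\dot z]=v_1-2-\tfrac32\tau^2-3\mathbb E[QR].\tag{8}$$

On an $(A,B)$-accurate segment, Cauchy–Schwarz gives $\dot\tau\le-\delta-\frac32\tau^2$. Since $|\tau|\le\sqrt A$,

$$\operatorname{Len}(J)\le\int_{-\sqrt A}^{\sqrt A}\frac{d\tau}{\delta+\frac32\tau^2}=\sqrt{\frac8{3\delta}}\arctan\sqrt{\frac{3A}{2\delta}}.\qquad∎$$

## F Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $\delta=2\varepsilon$.

Here and in Appendix G, write $A=2/(1+3c)$ and $B=c^2A$ with $c>0$. Define

$$\nu=1/c,\qquad K(u)=\operatorname{sech}^\nu u,\qquad\xi(u)=\nu\tanh u.$$

Then $K'=-\xi K$ and $\xi'=\nu-c\xi^2$. For $0\le b<\nu/2$, let $\mu_n$ be the $n$th moment of $\xi$ under the density proportional to $e^{bu}K(u)$. Integrating $(e^{bu}K\xi^n)'$ gives

$$(1+nc)\mu_{n+1}=b\mu_n+n\nu\mu_{n-1}.$$

Therefore

$$\mu_1=b,\qquad\frac{\nu}{\mu_2}=1+c-\frac{b^2}{\mu_2},\qquad0\le\mu_3\le\frac{3+2c}{1+2c}\,b\mu_2.$$

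The case $n=3$ now yields

$$\frac{\mu_4}{\mu_2^2}-1\le A-\frac{4c\,b^2}{(1+2c)(1+3c)\mu_2},\qquad\text{with equality if }b=0.\tag{9}$$

Label the classes by the points $y$ of a finite, evenly spaced grid, and take the logits

$$h_y(\theta)=\log\cosh(by)+\log K(y-\theta).$$

With $\xi=\xi(y-\theta)$, we have $s=\xi-\mathbb E[\xi]$, and $H+c\xi^2$ is non-random.

Let the grid become fine and wide. The moments of $\xi$ converge, uniformly for $\theta$ in compact sets, to those under the density proportional to $\cosh(b(u+\theta))K(u)$. These are $\mu_n$ for even $n$ and $\tanh(b\theta)\mu_n$ for odd $n$. The first and third moments are $O(b^2|\theta|)$, so centering changes the second and fourth moments by $O(b^4\theta^2)$. In the limit, for small $b$,

$$v_1=\frac{\mu_4}{\mu_2^2}-1+O(b^4\theta^2),\qquad v_2=c^2\Big(\frac{\mu_4}{\mu_2^2}-1\Big)+O(b^4\theta^2),$$

and $\mathcal I$ is bounded below.

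By Eq. (9), there is $\kappa>0$ such that $v_1/A$ and $v_2/B$ are at most $1-2\kappa b^2$ for $|\theta|\le\kappa/b$. Take $b=\sqrt{\varepsilon/\kappa}$. This segment has length $\Omega(\varepsilon^{-1/2})$. The spare margin $\varepsilon$ absorbs the errors from a finite grid and from Lemma A.1(a). ∎

## G Proof of Theorem 4.3

We use the convention $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$.

### G.I Part (i)

For $j\in\mathbb Z$, put $u_j=j/\sqrt C-\theta$. For $y\in\mathbb Z/C\mathbb Z$, take the logits

$$h_y(\theta)=\log\sum_{j\equiv y}K(u_j).$$

Equivalently, draw $j$ with probability proportional to $K(u_j)$ and report $y=j\bmod C$. With $\xi=\xi(u_j)$, termwise differentiation gives

$$h_y'=\mathbb E[\xi\mid y],\qquad h_y''=\mathbb E[c\xi^2-\nu\mid y]+\operatorname{Var}(\xi\mid y).\tag{10}$$

All estimates below are uniform in $\theta\in\mathbb R$.

For $0\le n\le4$, the function $f=K\xi^n$ is analytic and decays exponentially on the strip $|\operatorname{Im}u|\le1$. So $\hat f(\omega)=O(e^{-|\omega|})$, and Poisson summation gives

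$$C^{-1/2}\sum_jf(u_j)=\int f\,du+O\big(e^{-2\pi\sqrt C}\big).$$

Up to this error, the first four moments of $\xi$ are the $\mu_n$ of Appendix F with $b=0$.

Each residue class contains exactly one $j$ with $u_j\in[-\sqrt C/2,\sqrt C/2)$. Hence $\xi$ equals a bounded function of $y$ outside an event of probability $O(e^{-\nu\sqrt C/2})$. Since $|\xi|\le\nu$, Eq. (10) gives

$$\mathbb E|h_y'-\xi|+\mathbb E|h_y''-(c\xi^2-\nu)|=O\big(e^{-\nu\sqrt C/2}\big).$$

For a softmax, $s=h_y'-\mathbb E[h_y']$ and $H+h_y''$ is non-random. All these variables are uniformly bounded. By the equality case of Eq. (9),

$$(\mathcal I,v_1,v_2)=\Big(\frac\nu{1+c},A,B\Big)+O\big(e^{-\min(2\pi,\nu/2)\sqrt C}\big).$$

If $C\ge\kappa_2\log^2(1/\varepsilon)$ with $\kappa_2$ large, every compact interval is therefore $((1+\varepsilon/2)A,(1+\varepsilon/2)B)$-accurate, and $\mathcal I$ is bounded below. Apply Lemma A.1(a) on an interval as long as desired. ∎

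### G.II Part (ii)

Suppose that an accurate segment has length at least $1/\varepsilon$, and shorten it to length exactly $1/\varepsilon$. Put

$$r=\frac{\log(1/\varepsilon)}{40+12\nu}.$$

We show that $C=\Omega(r^2)$. We may assume $C\le r^2$.

**Step 1: the class probabilities nearly solve one equation.** Use the notation of Appendix E. We have

$$\begin{aligned}-2c\,\mathbb E[QR]&=\mathbb E[R^2]+c^2\mathbb E[Q^2]-\mathbb E[(R+cQ)^2]\\&\le2c^2(1+\varepsilon)A-\mathbb E[(R+cQ)^2].\end{aligned}$$

Since $(1+3c)A=2$, Eq. (8) gives

$$\tfrac32\tau^2+\tfrac3{2c}\mathbb E[(R+cQ)^2]\le2\varepsilon-\dot\tau.$$

As $|\tau|\le2$, the right side has integral at most $6$ over the segment. Thus

$$\zeta=\frac{R+cQ+(c+\frac12)\tau z}{1+c}\qquad\text{satisfies}\qquad\int\mathbb E[\zeta^2]\,d\ell=O(1).$$

Eq. (7) can be written as $\dot z=cz^2-(1+c)(1+\zeta)$. Put $U_y=p(y\mid\boldsymbol x)^{-c}\ge1$, so that $\ddot U_y=(c^2z^2-c\dot z)U_y$. In the variable $t=\sqrt{c(1+c)}\,\ell$, with primes now denoting $t$-derivatives,

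$$U_y''=(1+\zeta_y)U_y.\tag{11}$$

The segment contains $\Omega(1/(\varepsilon r))$ disjoint $t$-windows of length $6r$. On one of them, $\int\mathbb E[\zeta^2]\,dt=O(\varepsilon r)\le\sqrt\varepsilon$. Translate this window to $[-3r,3r]$. Fix an input $\boldsymbol x$ whose contribution is at most the average, and write $p_y=p(y\mid\boldsymbol x)$. Then

$$\sum_y\int_{-3r}^{3r}p_y\zeta_y^2\,dt\le\sqrt\varepsilon.\tag{12}$$

**Step 2: each class follows a translate of $K$.** We claim that there are $w_y\ge0$ and $m_y\in\mathbb R$ with

$$p_y(t)=w_yK(t-m_y)+O(e^{-\nu r})\qquad(|t|\le r).\tag{13}$$

Drop the index $y$. If $U\ge e^r$ throughout $[-r,r]$, take $w=0$. Otherwise choose $t_0\in[-r,r]$ with $U(t_0)<e^r$. Let $\tilde U$ solve $\tilde U''=\tilde U$ with the same value and derivative as $U$ at $t_0$. By Eq. (11),

$$U(t)-\tilde U(t)=\int_{t_0}^t\sinh(t-t_1)\,\zeta(t_1)U(t_1)\,dt_1.$$

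Note that $|\zeta|U=|\zeta|\sqrt p\;U^{1+\nu/2}$ and $\varepsilon^{1/4}=e^{-(10+3\nu)r}$. Suppose $|t|\le3r$ and $U\le2e^{3r}$ between $t_0$ and $t$. Then Eq. (12) and Cauchy–Schwarz give, for large $r$,

$$|U(t)-\tilde U(t)|\le e^{6r}(2e^{3r})^{1+\nu/2}\sqrt{6r}\,\varepsilon^{1/4}\le e^{-\nu r}.\tag{14}$$

Consequently, Eq. (14) holds on any subinterval of the window that contains $t_0$ and on which $\tilde U\le e^{3r}$. Indeed, at a first point where $U=2e^{3r}$, it would give $U\le e^{3r}+1$.

Suppose $|U'(t_0)|\ge U(t_0)$. Then, in one of the two directions, $\tilde U\le U(t_0)e^{-d}$ at distance $d$ from $t_0$. Taking $d=2r$ gives $U\le e^{-r}+e^{-\nu r}<1$, which is impossible.

Hence $|U'(t_0)|<U(t_0)$, so $\tilde U=a\cosh(t-m)$ with $a>0$. On $[-r,r]$ we have $\tilde U\le U(t_0)e^{2r}\le e^{3r}$, so Eq. (14) applies and $\tilde U\ge1/2$. The map $U\mapsto U^{-\nu}$ is Lipschitz on $[1/2,\infty)$. This proves Eq. (13) with $w=a^{-\nu}$.

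Now sum over the $C\le r^2$ classes. For large $r$, the function $S(t)=\sum_yw_yK(t-m_y)$ satisfies

$$|S(t)-1|\le e^{-\nu r/2}\qquad(|t|\le r).\tag{15}$$

**Step 3: the centers leave no large gap.** We use a test function that has positive integral but is positive only on a short interval. Let

$$k(t)=(1-t^2)\Big(\frac{\sin t}{t}\Big)^4.$$

It is integrable, with $\int k=2\pi/3-\pi/2=\pi/6$. By the Paley–Wiener theorem, its bounded Fourier transform is supported in $[-4,4]$. Put

$$M=\frac{\min(\nu,1)\,r}{32},\qquad\varphi(t)=k(Mt)e^{-t^2}.$$

Then $\varphi\le0$ for $|t|\ge1/M$, and $M\int\varphi\to\pi/6$ as $r\to\infty$.

We next deconvolve $\varphi$ by $K$. The two transforms are

$$\hat\varphi(\omega)=\frac1{2\sqrt\pi}\int_{-4}^4\hat k(\eta)e^{-(\omega-M\eta)^2/4}\,d\eta,\qquad\hat K(\omega)=\frac{2^{\nu-1}}{\Gamma(\nu)}\,\Gamma\Big(\frac{\nu+i\omega}2\Big)\Gamma\Big(\frac{\nu-i\omega}2\Big).$$

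Both $\hat\varphi$ and $1/\hat K$ are entire. On the strip $|\operatorname{Im}\omega|\le\nu+1$, Stirling's formula gives $1/\hat K(\omega)=O(e^{2|\operatorname{Re}\omega|})$. So $\hat\varphi/\hat K$ decays rapidly in this strip, and its $L^1$ norm on each horizontal line there is $O(e^{8M})$.

Let $\psi$ be its inverse Fourier transform, which is real. Shifting the contour to the edges of the strip bounds $\psi$, and we obtain

$$\psi*K=\varphi,\qquad|\psi(t)|=O\big(e^{8M-(\nu+1)|t|}\big),\qquad\int\psi=\frac{\int\varphi}{\int K}=\Omega(1/M).$$

Fix $|m|\le r/2$. Since $|K'|\le\nu K$, we have $0\le S(m+t)\le2e^{\nu|t|}$ for all $t$. Use Eq. (15) for $|t|\le r/2$ and this growth bound elsewhere. For large $r$,

$$\begin{aligned}\sum_yw_y\varphi(m_y-m)&=\int S(m+t)\psi(t)\,dt\\&\ge\Omega(1/M)-O\big(e^{8M}(e^{-\nu r/2}+e^{-r/2})\big)>0,\end{aligned}$$

because the error term is $O(e^{-8M})$.

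Some center therefore satisfies $|m_y-m|<1/M$. Thus $C$ intervals of length $2/M$ cover $[-r/2,r/2]$, and

$$C\ge\frac{rM}{2}=\frac{\min(\nu,1)}{64}\,r^2.\qquad∎$$

## H Proof of Proposition 5.1 and Theorem 5.2

**Regression.** Apply Lemma B.1 with $\beta=0$ and $f=h$. For optimality, take its extremal function for some $D'<D$, apply Lemma A.1(b), and let $D'\uparrow D$. The threshold follows by solving $4\pi^2/(9D^2)\ge2$.

**Classification.** Write $\Lambda(D)=\frac19(1+4\pi^2/D^2)$. Apply Lemma B.1 with $\beta=1$ to each $f=\log p(y\mid\boldsymbol x;\cdot)$. Summing over $y$ and averaging over $\boldsymbol x$ gives

$$\int\mathbb E[H^2]\,d\theta\ge\Lambda(D)\int\mathbb E[s^4]\,d\theta,$$

which is Eq. (5).

For optimality, let $f$ be the extremal function for $\beta=1$ and $D'<D$. Consider the binary logit $h=f-n$. Its swing is at most $D'$, because $\log\phi$ is $1$-Lipschitz. By Eq. (6), as $n\to\infty$,

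$$e^n\!\int\mathcal I^2\to0,\qquad e^n\!\int\mathcal V_1\to\int e^ff'^4,\qquad e^n\!\int\mathcal V_2\to\int e^ff''^2.$$

Hence $(1+\bar v_2)/(1+\bar v_1)\to\Lambda(D')$. Apply Lemma A.1(b) and let $D'\uparrow D$. The threshold follows because $\Lambda(D)\ge1$ exactly when $D\le\pi/\sqrt2$.

Finally, put $\rho=(1+\bar v_2)/(1+\bar v_1)\ge\Lambda(D)$. Corollary 3.3 gives

$$\frac{1+\bar v_\star}{1+\bar v_1}=1-\frac{4}{9\rho+3}\ge1-\frac{4}{9\Lambda(D)+3}=\frac{\pi^2}{\pi^2+D^2}.\qquad∎$$
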